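# Preferences that Guarantee Strong Nash Equilibria in Sequential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential games with finitely many players and outcomes, and ask which preferences guarantee that every game has a pure strong Nash equilibrium (SNE). These equilibria are the terminal profiles of the coalition dynamics of Brihaye, Geeraerts, Hallet and Le Roux, who answered the question for strict linear orders and for two players with strict weak orders.

We give a necessary and sufficient condition for arbitrary irreflexive preferences and any finite number of players, in terms of a knockout game played on the outcomes. It follows that if all finite games have an SNE, then so do all infinite Borel games. We then prove that deciding the guarantee is PSPACE-complete, already for strict partial orders, and that the smallest game without an SNE can be exponentially large. For strict weak orders with an unbounded number of players, we show that no finite list of forbidden patterns characterises the guarantee. The exact complexity for this last class remains open.

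## 1 Introduction

In a sequential game, the players move a token down a tree, and each has a preference over the resulting outcomes. Some preferences make stability possible whatever the tree is. For deviations by single players, these preferences are well understood: every finite game has a Nash equilibrium if and only if every preference is acyclic [8]. Lazy improvement then leads the players to an equilibrium [7, 10].

When players may deviate together, the corresponding notion is Aumann's *strong Nash equilibrium* (SNE) [1]. Brihaye, Geeraerts, Hallet and Le Roux [4] introduced a lazy improvement dynamics with coalitions, whose terminal profiles are the SNEs. This raises a basic question: *which preferences guarantee an SNE in every finite sequential game?*

For strict linear orders, and for two players with strict weak orders, the guarantee holds exactly when two small patterns are absent [4, Corollary 16]. For more players with ties, [4] gives a sufficient condition (layerability) and a necessary one (absence of the patterns), and shows that neither is exact. Since the question ranges over infinitely many trees, even its decidability requires an argument.

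**Contribution.** We answer the question for any finite set of players with arbitrary irreflexive preferences over $m$ outcomes. Table 1 summarises the results.

- In Section 3 we define a two-player *knockout game* on the outcomes, which lasts at most $m-1$ rounds. Its winner determines whether SNEs are guaranteed. If the guarantee fails, it fails on a binary tree of depth at most $m-1$. If it holds, it extends to infinite games with Borel outcome functions.
- In Section 4 we prove that deciding the guarantee is PSPACE-complete, already for strict partial orders. So, unless NP = PSPACE, this class has no short and efficiently checkable witnesses, either of the guarantee (as layers would be) or of its failure (as patterns would be). We also show that counterexamples may need $2^{\Omega(m)}$ leaves.
- In Section 5 we return to strict weak orders. Win/lose preferences guarantee SNEs for three players, but not always for four. When the number of players is unbounded, no finite list of patterns characterises the guarantee, even for win/lose preferences.

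The characterisation and the polynomial-space algorithm cover strict weak orders, but the hardness proof does not. Our results concern the existence of terminal profiles of the coalition dynamics, and do not assert that the dynamics terminates.

| Preferences | Players | When SNEs are guaranteed | Reference |
|---|---|---|---|
| strict linear orders | any | iff the patterns are absent | [4] |
| strict weak orders | 2 | iff the patterns are absent | [4] |
| win/lose | at most 3 | always | Theorem 11 |
| strict weak orders | any | iff Keeper wins the knockout game; no finite list of patterns suffices | Theorems 3, 11 |
| strict partial orders, or irreflexive relations | any | iff Keeper wins the knockout game; PSPACE-complete | Theorems 3, 7 |

*Table 1. By Theorem 3, each line also holds for Borel games.*

**Related works.** The main pattern and the layers of [4] come from Le Roux's work on subgame perfect equilibria [9]. Le Roux and Pauly [11] derive Nash and Pareto-optimal equilibria of infinite games from Borel determinacy [12], following an idea of Mertens and Neyman. The auxiliary game of Lemma 5 is a version of a standard construction, found in the suspect game of Bouyer et al. [2] and the deviator game of Brenguier [3]. Our new step is to play one such game for each outcome, all at once, and to settle their conflicts by knockout matches. The complexity of SNE existence in a *given* strategic game, a different question, is studied in [6].

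## 2 Preliminaries

**Preferences.** A *preference profile* $\mathcal P$ consists of finite non-empty sets $N$ of players and $O$ of outcomes, and of an irreflexive relation $\prec_i$ on $O$ for each player $i$. We read $x\prec_i y$ as "$i$ prefers $y$ to $x$", and put $m=|O|$. Irreflexivity excludes only a trivial case: if $x\prec_i x$, the game consisting of the leaf $x$ has no equilibrium. For $S\subseteq N$, let
$$U(x,S)=\{y\in O\setminus\{x\} : x\prec_i y\text{ for all }i\in S\}.$$

A *strict partial order* is an irreflexive and transitive relation. A *strict weak order* is a relation of the form $u(x)<u(y)$ for a real payoff function $u$. It is *win/lose* if $u$ can be taken with values in $\{0,1\}$.

**Sequential games.** A game over $\mathcal P$ is played on a non-empty prefix-closed set of finite words over a countable set of actions. These words are the *nodes*. Each node that is not a leaf is owned by a player. A *play* is a maximal branch, finite or infinite, and each play $\pi$ has an outcome $\mathrm{out}(\pi)\in O$.

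The game is *finite* if it has finitely many nodes. It is *Borel* if, for each outcome, the infinite plays with that outcome form a Borel set. In particular, finite games are Borel.

**Equilibria.** A *strategy profile* $s$ selects an action at each non-leaf node. Its outcome is that of the play which follows $s$. It is an *SNE* if no non-empty coalition can, by changing actions at its own nodes, obtain an outcome that all its members prefer. We say that $\mathcal P$ *guarantees SNEs* if every finite game over $\mathcal P$ has one.

Let $\mathrm{Dev}(s,\pi)$ be the set of owners of the nodes of $\pi$ at which $\pi$ does not take the action selected by $s$.

**Lemma 1.** *A strategy profile $s$ is an SNE with outcome $x$ if and only if $\mathrm{out}(\pi)\notin U(x,\mathrm{Dev}(s,\pi))$ for every play $\pi$.*

*Proof.* The play that follows $s$ is the only one with $\mathrm{Dev}(s,\pi)=\emptyset$. For this play, the condition says that the outcome of $s$ is $x$. A coalition can produce another play $\pi$ exactly when it contains $\mathrm{Dev}(s,\pi)$. So some coalition profits from producing $\pi$ exactly when $\mathrm{Dev}(s,\pi)$ does. ∎

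## 3 The knockout game

**Definition 2.** The *knockout game* of $\mathcal P$ opposes *Builder* and *Keeper*. A position consists of a set of *live* outcomes and a set $Y_x\subseteq O\setminus\{x\}$ for each live $x$. The other outcomes are *dead*. Initially, all outcomes are live and $Y_x=O\setminus\{x\}$. A round goes as follows.

1. Builder chooses a *match*: two distinct live outcomes and a player $i$, called the *referee*.
2. Keeper keeps one of the two outcomes, say $x$. The other dies.
3. The set $Y_x$ is replaced by $\{y\in Y_x : x\prec_i y\}$.

Builder wins as soon as some outcome belongs to $Y_x$ for every live $x$. Keeper wins if only one live outcome remains and Builder has not won.

Thus $Y_x=U(x,R_x)$, where $R_x$ is the set of referees of the matches that $x$ has survived. The game lasts at most $m-1$ rounds, so one of the two sides has a winning strategy. The central result of this section is the following.

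**Theorem 3.** *For every preference profile $\mathcal P$, the following are equivalent:*

1. *Keeper has a winning strategy in the knockout game;*
2. *every Borel game over $\mathcal P$ has an SNE;*
3. *every finite game over $\mathcal P$ has an SNE;*
4. *every game over $\mathcal P$ on a binary tree of depth at most $m-1$ has an SNE.*

For example, take the main pattern of [4], namely the linear orders $y\prec_1x\prec_1z$ and $x\prec_2z\prec_2y$. Builder matches $x$ with $y$ under referee 1. If $y$ survives, then $x\in Y_y\cap Y_z$. If $x$ survives, Builder matches it with $z$ under referee 2, which leaves either $Y_x=\{z\}$ or $Y_z=\{y\}$. Builder wins in every case.

We prove the theorem by two translations, one from Builder's winning strategies to games without SNEs, and one in the opposite direction.

**From Builder to a game.** A winning strategy of Builder is itself a tree, and this tree is a counterexample.

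**Proposition 4.** *If Builder has a winning strategy, then some game on a binary tree of depth at most $m-1$ has no SNE.*

*Proof.* Take the tree of partial plays consistent with Builder's strategy. Give each inner node to the referee of the match played there. Its two children correspond to the two possible survivors. Label each leaf with an outcome that belongs to all the remaining sets $Y_x$.

Let $s$ be a strategy profile, with outcome $x$. Define a play $\pi$ that takes the child where $x$ survives whenever the match involves $x$, and follows $s$ otherwise. At the leaf of $\pi$, the outcome $x$ is live and $\mathrm{Dev}(s,\pi)\subseteq R_x$. Hence
$$\mathrm{out}(\pi)\in Y_x=U(x,R_x)\subseteq U(x,\mathrm{Dev}(s,\pi)).$$
By Lemma 1, $s$ is not an SNE. ∎

**From a game to Builder.** Fix a Borel game $G$. For each outcome $x$, we define a game $G_x$ in which *Prover* and *Challenger* construct a play $\pi$ of $G$. At each node, Prover proposes an action, and Challenger then chooses the action actually taken. Let $S$ be the set of owners of the nodes where the two actions differ. Challenger wins if $\mathrm{out}(\pi)\in U(x,S)$.

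**Lemma 5.** *If $G$ has no SNE with outcome $x$, then Challenger has a winning strategy in $G_x$.*

*Proof.* For each player $i$, the condition $i\in S$ is open. There are finitely many possible sets $S$, and $G$ is Borel, so the winning condition of $G_x$ is Borel. By Martin's theorem [12], one side has a winning strategy in every two-player win/lose game of perfect information with countably many actions and a Borel winning set.

Suppose that Prover has one. For each node $h$, let $s(h)$ be the proposal that this strategy makes after Challenger has chosen the actions leading to $h$. Challenger can follow any play $\pi$ against this strategy, and then $S=\mathrm{Dev}(s,\pi)$. By Lemma 1, $s$ is an SNE with outcome $x$, a contradiction. ∎

**Proposition 6.** *If some Borel game $G$ over $\mathcal P$ has no SNE, then Builder has a winning strategy.*

*Proof.* For every $x\in O$, fix a winning strategy $\tau_x$ of Challenger in $G_x$. It suffices to defeat an arbitrary strategy of Keeper. We do so by a *walk* down $G$, during which Builder plays matches. The walk stops if Builder wins.

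For each live $x$, we maintain a partial play of $G_x$ that is consistent with $\tau_x$ and leads to the current node $h$. Let $S_x$ be the set of owners of the nodes where this partial play has departed from a proposal. We maintain $R_x\subseteq S_x$.

Suppose that $h$ is owned by $i$. Call a live outcome $x$ *flexible* if, after its current partial play, $\tau_x$ follows every possible proposal. Otherwise call $x$ *stubborn*, and fix a proposal $a_x$ to which $\tau_x$ answers with an action $b_x\ne a_x$.

As long as there are live stubborn outcomes $x,x'$ with $b_x\ne b_{x'}$, Builder matches them under referee $i$. Afterwards, the live stubborn outcomes all have the same action $b$. If there are none, let $b$ be any action at $h$. The walk moves to $hb$.

For each live stubborn $x$, extend its partial play by the proposal $a_x$ and the answer $b$. For each flexible $x$, extend it by the proposal $b$ and the answer $b$. These extensions are consistent with the strategies $\tau_x$. An outcome that has gained $i$ in $R_x$ is stubborn, so it also has $i$ in $S_x$. The invariant is preserved.

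Suppose that Builder never wins. Then the walk produces a complete play $\pi$ of $G$. At most $m-1$ matches occur, so the knockout position is eventually constant. For every $x$ that is live in this position, we have built a complete play of $G_x$ consistent with $\tau_x$. Therefore
$$\mathrm{out}(\pi)\in U(x,S_x)\subseteq U(x,R_x)=Y_x .$$
So Builder has won in this position, a contradiction. ∎

**Proof of Theorem 3.** Proposition 6 gives (1)⇒(2). The implications (2)⇒(3)⇒(4) are immediate, and Proposition 4 gives (4)⇒(1). ∎

**Playing as Keeper.** We close with some vocabulary for the next sections. A set $F$ of live outcomes *covers* if $\bigcap_{x\in F}Y_x=\emptyset$. Builder has not won as long as some set covers. Since $x\notin Y_x$ for all $x$, a set $F$ covers whenever $Y_x\subseteq F$ for some $x\in F$.

Keeper *protects* $F$ if he keeps the member of $F$ in every match between a member and a non-member. Members that die are removed from $F$. The sets $Y_x$ only shrink, so a protected set can stop covering only through a match between two of its members.

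A match is *void* if it has a participant $x$ to which the referee prefers no outcome. Keeper then wins by keeping $x$ and protecting $\{x\}$, because $Y_x$ becomes empty. When describing Keeper's strategies, we therefore assume that no void match is played.

## 4 The complexity of the guarantee

In this section, the input is a preference profile whose relations are listed explicitly.

**Theorem 7.**

1. *Deciding whether a preference profile guarantees SNEs is PSPACE-complete. It remains so when all preferences are strict partial orders.*
2. *For every $q\ge1$, there is a profile of strict partial orders on $8q+2$ outcomes that does not guarantee SNEs, although every finite game over it with fewer than $2^q$ leaves has an SNE.*

In our construction, each player has a *lower set* of two outcomes and a disjoint *upper set*. The player prefers $y$ to $x$ exactly when $x$ is in the lower set and $y$ is in the upper set. This is a strict partial order.

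Equivalently, the payoff is 0 on the lower set, 2 on the upper set and 1 elsewhere, and the player deviates only for a gain greater than 1. So Theorem 7 also holds for strong $\varepsilon$-equilibria, with payoffs in $\{0,1,2\}$ and $\varepsilon=1$.

### 4.1 The reduction

We reduce from the PSPACE-complete problem [13] of deciding the truth of a formula
$$\Phi=Q_1v_1\cdots Q_qv_q\;(C_1\wedge\dots\wedge C_k),$$
where $q,k\ge1$, each $Q_j$ is a quantifier, and each clause $C_j$ is a non-empty set of literals.

**Outcomes.** The $2q$ literals are outcomes. The other outcomes are partitioned into pairs, called *boxes*. The two outcomes of a box are *twins*, and $\bar y$ denotes the twin of $y$. Boxes and their outcomes have *levels*, whereas literals do not.

- Level $2j-1$ consists of one box $V_j$, for $1\le j\le q$.
- Level $2j$ consists of two boxes $E_{v_j}$ and $E_{\neg v_j}$, for $1\le j\le q$.
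- Level $2q+j$ consists of one box $D_j$, for $1\le j\le k$.

There are $8q+2k$ outcomes. Each outcome in a box has one or two *targets*. A target is a box of the next level or a clause.

- If $Q_j=\exists$, both twins of $V_j$ have the targets $E_{v_j}$ and $E_{\neg v_j}$.
- If $Q_j=\forall$, one twin of $V_j$ has the target $E_{v_j}$, and the other has $E_{\neg v_j}$.
- Each outcome of level $2j$ has the target $V_{j+1}$, or $D_1$ if $j=q$.
- For $j<k$, one twin of $D_j$ has the target $C_j$, and the other has $D_{j+1}$. Both twins of $D_k$ have the target $C_k$.

**Players.** There are two kinds of players.

- For each box $P$, the player $[P]$ has lower set $P$. Its upper set is the union of all targets of the two outcomes of $P$.
- Let $y$ belong to a box $P$, and let $T$ be a target of $y$. Let $x$ be either an outcome that has $P$ as a target, or the literal $\ell$ in case $T=E_\ell$. The player $[x,y,T]$ has lower set $\{x,y\}$ and upper set $\{\bar y\}\cup T$.

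This profile $\mathcal P_\Phi$ is computable in polynomial time.

**The formula game.** For a set $\Lambda$ of literals, put $\Lambda+T=\Lambda\cup\{\ell\}$ if $T=E_\ell$, and $\Lambda+T=\Lambda$ for every other target $T$.

The *formula game* has positions $(T,\Lambda)$. If $T$ is a box, Keeper chooses $y\in T$, Builder chooses a target $T'$ of $y$, and the next position is $(T',\Lambda+T')$. If $T$ is a clause, the game ends, and Builder wins if and only if $T\cap\Lambda\ne\emptyset$.

From $(V_1,\emptyset)$, the two sides assign the variables in order, and then Keeper chooses a clause. So Builder wins from this position exactly when $\Phi$ is true. Moreover, a position won by Keeper is still won by him if $\Lambda$ is replaced by a subset.

### 4.2 True formulas

**Proposition 8.** *If $\Phi$ is true, Builder wins the knockout game of $\mathcal P_\Phi$.*

*Proof.* Call an outcome *marked* once it has survived a match. For an unmarked live $x$, the set $Y_x$ contains all dead outcomes. So Builder has won whenever there is exactly one marked live outcome $p$, and $Y_p$ contains a dead outcome.

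Builder simulates a winning strategy of the formula game. At each position $(T,\Lambda)$ other than the first, he maintains the following:

- there is exactly one marked live outcome $p$, it has $T$ as a target, and $T\subseteq Y_p$;
- the dead literals are those of $\Lambda$, and all outcomes of higher level than $p$ are live.

If $T$ is a box, he matches its twins under referee $[T]$. Let $y$ survive, and let $T'$ be his reply to $y$ in the formula game. Then $T'\subseteq Y_y$.

Unless this is the first step, he next matches $p$ with $y$ under referee $[p,y,T']$. If $p$ survives, the dead outcome $\bar y$ is still in $Y_p$, and Builder wins. Otherwise $y$ is the only marked live outcome, and still $T'\subseteq Y_y$.

If $T'=E_\ell$, he then matches $\ell$ with $y$ under referee $[\ell,y,E_\ell]$. If $\ell$ survives, then $\bar y\in Y_\ell$, and Builder wins. Otherwise $\ell$ dies, and still $T'\subseteq Y_y$.

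The invariant now holds for $(T',\Lambda+T')$, with $y$ in place of $p$. When a clause is reached, it contains a dead literal, so Builder has won. ∎

### 4.3 False formulas

Builder may play matches in any order, so we must show that he gains nothing by departing from the simulation above.

Call two outcomes *adjacent* if they form the lower set of a player. A match that is not void is played between the two outcomes in the lower set of its referee. Adjacent outcomes are twins, or lie in consecutive levels, or are a literal of $v_j$ and an outcome of $V_j$. After a non-void match, the set $Y$ of the survivor contains neither participant.

We use the following observation repeatedly.

> **(S)** Suppose that $x$ and $z$ are live, and are equal or non-adjacent. If $Y_x\cap Y_z$ is empty or consists of one live outcome $w$, then Keeper wins.

Indeed, he protects $x$, $z$ and, if it exists, $w$. This set covers. A non-void match within it opposes $w$ to $x$ or $z$. Keeper lets $w$ die, after which $Y_x\cap Y_z=\emptyset$.

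A position is *regular* if there is a designated live outcome $p$, of some level $l$, such that $Y_p$ is contained in level $l+1$ and one of the following holds.

- **Type I.** All outcomes of level greater than $l$ are live. We call $p$ the *leader*.
- **Type II.** There is a designated outcome $y$ of level $l+1$ such that $\bar y$ is the only dead outcome of level greater than $l$, and $Y_y$ contains only literals and outcomes of level $l+2$. We call $y$ the *leader*.

**Lemma 9.** *Keeper can play as follows, with the survivor left to his free choice in certain matches between twins, called* proper *matches. In every play that he loses, the first match is a proper match in a box $V_j$ or $E_\ell$. The positions are then regular until the leader $y$ survives a match with referee $[p,y,C]$, where $C$ is a clause, leaving a dead literal in $Y_y\subseteq C$. Up to that point:*

*(a) the leader changes only in a proper match, whose survivor is the new leader and whose box is a target of the old leader $p$ that meets $Y_p$;*

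*(b) a literal $\ell$ dies only against the leader $z$, under referee $[\ell,z,E_\ell]$.*

*Proof.* **The first match.** If the referee is $[V_j]$ or $[E_\ell]$, the match is proper. Either survivor gives a position of type I.

If the referee is $[D_j]$, Keeper keeps a twin $y$ whose target is $C_j$, and protects $\{y\}\cup Y_y$. The only adjacent pair in this set is $D_{j+1}$, when $j<k$. The set still covers after a match in this box, so Keeper wins.

If the referee is $[x,y,T]$, Keeper keeps $x$, so that $Y_x=\{\bar y\}\cup T$, and he protects $\{x,\bar y\}\cup T$. The outcome $x$ is adjacent to no element of $T$. Within the protected set, Keeper lets $\bar y$ lose any match. If $T$ is a box and its twins are matched, he keeps the one that has beaten $\bar y$, if there is one. Under these rules, an outcome that has beaten another member of the set never dies. So the set always covers, and Keeper wins.

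**Regular positions.** Keeper protects the set $F$ consisting of $p$, the live outcomes of level greater than $l$, and the live literals. This set covers, since $Y_p\subseteq F$ in type I and $Y_p\cap Y_y=\emptyset$ in type II. A match with at most one participant in $F$ preserves regularity and kills no literal.

Suppose that a match within $F$ involves an outcome $z$ of level at least $l+2$. Keeper keeps $z$. The upper set of the referee contains only literals and outcomes of level at least $l+2$, so $Y_z\cap Y_p=\emptyset$. As $z$ and $p$ are not adjacent, Keeper wins by (S).

In type I, the remaining matches within $F$ are the following.

1. *The outcome $p$ and a literal.* Keeper keeps $p$. The position remains of type I.
2. *The outcome $p$ and an outcome $z$ of level $l+1$.* Keeper keeps $p$. Then $Y_p\subseteq\{\bar z\}$, and $\bar z$ is live. He wins by (S).
3. *A literal $\ell$ and an outcome $z$ of level $l+1$.* Keeper keeps $\ell$. It is not adjacent to $p$, and $Y_\ell\cap Y_p\subseteq\{\bar z\}$. He wins by (S).
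4. *The twins of a box $P$ of level $l+1$.* If $P$ is a target of $p$ and meets $Y_p$, the match is proper, and either survivor gives a position of type II. Otherwise Keeper keeps either twin $z$ and protects $\{p,z\}$, which covers. If $p$ and $z$ are adjacent, then $P$ is a target of $p$, so $P\cap Y_p=\emptyset$. Keeping $p$ in a match between them then makes $Y_p$ empty. So Keeper wins.

In type II, the remaining matches within $F$ are the following.

5. *A literal and an outcome of level $l+1$.* This level is a box $V_j$, so the outcome is $y$. Keeper keeps $y$. The position remains of type II.
6. *The outcome $p$ and a literal $\ell$.* Keeper keeps $\ell$. Then $Y_\ell$ lies in levels $l$ and $l+1$, so it is disjoint from $Y_y$. As $\ell$ and $y$ are not adjacent, he wins by (S).
7. *The outcome $p$ and an outcome $z$ in the other box of level $l+1$.* Keeper wins as in case 2.
8. *The twins of the other box of level $l+1$.* Keeper keeps either twin $z$, protects $\{p,y,z\}$, and from then on always keeps $p$. The outcomes $y$ and $z$ are not adjacent. Both $Y_y$ and $Y_z$ are disjoint from $Y_p$, so the set covers while $y$ or $z$ is live. If $p$ beats both, then $Y_p\subseteq\{\bar y\}\cap\{\bar z\}=\emptyset$. So Keeper wins.
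9. *The outcomes $p$ and $y$, under a referee $[p,y,T]$.* Keeper keeps $y$, and now $Y_y\subseteq T$. If $T$ is a box, the position is of type I with leader $y$. If $T$ is a clause and $Y_y$ contains no dead literal, then $\{y\}\cup Y_y$ covers and contains no adjacent pair. Keeper wins by protecting it.

The only situation left is case 9 with a clause and a dead literal in $Y_y$, which is the one in the statement. Before it, the leader changes only in case 4, and literals die only in cases 1 and 5. This proves (a) and (b). ∎

**Proposition 10.** *If $\Phi$ is false, Keeper wins the knockout game of $\mathcal P_\Phi$.*

*Proof.* Every play of the formula game from $(V_1,\emptyset)$ visits $V_1,\dots,V_q$ and $D_1$. So, for each of these boxes $P$, Keeper wins from $(P,\Lambda)$ for some $\Lambda$, and hence from $(P,\emptyset)$. He also wins from each $(E_\ell,\emptyset)$, whose successor is one of these positions.

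In the knockout game, let $\Lambda$ be the current set of dead literals. Keeper plays as in Lemma 9 and maintains the following invariant:

> For every target $T$ of the leader $z$ that meets $Y_z$, Keeper wins the formula game from $(T,\Lambda+T)$.

Consider a proper match in a box $P$. Keeper wins the formula game from $(P,\Lambda)$. For the first match, we have just shown this. For later ones, it follows from (a) and the invariant. He keeps the twin that his winning strategy chooses, so the invariant holds for the new leader.

If a literal $\ell$ dies, then by (b) the only target of the leader $z$ that can still meet $Y_z$ is $E_\ell$. The set $\Lambda+E_\ell$ has not changed, so the invariant persists. Any other match can only shrink $Y_z$.

By Lemma 9, a loss would require a clause that is a target of the leader $z$ and meets both $Y_z$ and $\Lambda$. The invariant excludes this. ∎

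### 4.4 Proof of Theorem 7

*Part 1.* A position of the knockout game has polynomial size, and a play has at most $m-1$ rounds. So depth-first search finds the winner in polynomial space. By Theorem 3, this decides the guarantee. By Propositions 8 and 10, $\mathcal P_\Phi$ guarantees SNEs if and only if $\Phi$ is false. Since PSPACE is closed under complement, the problem is PSPACE-hard.

*Part 2.* Let $\Phi$ be $\exists v_1\cdots\exists v_q\,(v_1)$. This formula is true, so $\mathcal P_\Phi$, which has $8q+2$ outcomes, does not guarantee SNEs. Let $G$ be any finite game over $\mathcal P_\Phi$ without an SNE.

Number the twins of each box 0 and 1. For $\beta\in\{0,1\}^q$, let $\kappa_\beta$ be the strategy of Lemma 9 that keeps twin $\beta_j$ in a proper match in $V_j$. Run the walk of Proposition 6 in $G$ against $\kappa_\beta$. Make all other choices, in the walk and in $\kappa_\beta$, by fixed rules that do not depend on $\beta$.

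Builder wins each of these runs. By Lemma 9, the literal $v_1$ must die against a leader in $V_1$, and the leader must then advance one level at a time to $D_1$. So each run contains proper matches in $V_1,\dots,V_q$, in this order.

Let $\beta$ and $\beta'$ first differ at $j$. The two runs agree until the proper match in $V_j$, which is played at some node $h$ of $G$. A stubborn outcome $x$ at $h$ must belong to the lower set of the owner of $h$. Otherwise, departing from a proposal at $h$ would make $U(x,S_x)$ empty, and $\tau_x$ would not be winning. So the twins of $V_j$ are the only stubborn outcomes at $h$. They were matched because their actions $b_x$ differ. Hence the two walks move to different children of $h$.

The $2^q$ walks therefore end at pairwise incomparable nodes, and $G$ has at least $2^q$ leaves. ∎

Together with Theorem 3, this shows that a smallest counterexample has $2^{\Theta(m)}$ leaves in the worst case.

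## 5 Strict weak orders

We now apply the knockout game to the class for which [4] left a gap between layers and patterns.

Consider first the profile
$$x\prec_1y\prec_1z,\qquad y\prec_2z\sim_2x,\qquad y\sim_3z\prec_3x,$$
where $\sim$ denotes a tie. It appears in [4] as a profile that avoids both patterns but cannot be layered, so neither criterion decides it.

There are two non-void first matches. If $x$ meets $y$ under referee 1, Keeper keeps $y$, and $Y_y=\{z\}$. The only non-void second match has referee 3, and keeping $y$ makes $Y_y$ empty. If instead $y$ meets $z$ under referee 3, Keeper keeps $z$, and every second match is void. So this profile guarantees SNEs.

The next theorem shows that the gap cannot be closed by adding finitely many patterns.

**Theorem 11.**

1. *Every Borel game with at most three players and win/lose preferences has an SNE.*
2. *Some finite game with four players and win/lose preferences has no SNE.*
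3. *For every $k\ge1$, some win/lose profile does not guarantee SNEs, although each of its restrictions to at most $k$ outcomes, or to at most $k$ players, does.*

*Proof.* Write $w(x)$ for the set of players who win at $x$. Thus $x\prec_i y$ if and only if $i\in w(y)\setminus w(x)$. In a non-void match, the referee loses at both participants. We use Theorem 3 throughout.

*Part 1.* Say that the first match has referee 1, and let $x$ be either survivor. Then $Y_x=W$, where $W=\{y:1\in w(y)\}$, and all outcomes of $W$ are live. Keeper protects $\{x\}\cup W$ and always keeps $x$.

In a match between $z,z'\in W$, player 1 wins at both outcomes and the referee loses at both. At most one other player exists, so $w(z)$ and $w(z')$ are comparable under inclusion. Keeper keeps an outcome whose set contains the other.

We claim that each dead $y\in W$ satisfies one of the following:

- $y\notin Y_x$;
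- $w(y)\subseteq w(z)$ for some live $z\in W$ that has survived a match.

Indeed, suppose that $z\in W$ dies, and that $w(y)\subseteq w(z)$, possibly with $y=z$. If $z$ loses to $z'\in W$, then the second alternative holds with $z'$. If $z$ loses to $x$, then the referee loses at $z$, hence at $y$, and the first alternative holds.

In the second alternative, any referee of a match survived by $z$ loses at $y$, so $y\notin Y_z$. The protected set therefore always covers, and Keeper wins.

*Part 2.* Take the players $1,2,3,4$, and one outcome $ij$ for each pair of winners $\{i,j\}$. Builder plays two matches under referee 1 among $23$, $24$ and $34$. By symmetry, assume that $23$ survives. Then $Y_{23}=\{12,13,14\}$.

He next matches $12$ with $13$ under referee 4. By symmetry between players 2 and 3, assume that $13$ survives. Then $Y_{13}=\{14,24,34\}$.

He now matches $13$ with $14$ under referee 2. If $14$ survives, then $12\in Y_{23}\cap Y_{14}$, and he wins. Otherwise $Y_{13}=\{24\}$, and he matches $23$ with $13$ under referee 4. This leaves either $Y_{23}=\{14\}$ or $Y_{13}=\{24\}$, so he wins.

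*Part 3.* To a graph we associate a win/lose profile. Its outcomes are the vertices, and each edge is a player who loses exactly at the two ends of that edge. A non-void match opposes the two ends of its referee.

We use the graph formed by two disjoint cycles of length $2k+1$ joined by one edge. This graph is a classical obstruction to the König–Egerváry property [5].

In a restriction to at most $k$ outcomes or at most $k$ players, the edges that can referee a non-void match form a forest. Colour its vertices properly in black and white, and let Keeper always keep the black participant. Every dead outcome is then missing from the set $Y$ of the black outcome that beat it, and black outcomes never die. So Keeper wins.

In the full profile, Builder first matches the ends of the joining edge. Let $v$ survive. The other $2k$ vertices of the cycle through $v$ can be paired along $k$ disjoint edges, and Builder plays these $k$ matches. Now $k+1$ vertices of this cycle are live, so two of them, $x$ and $x'$, are neighbours. Builder matches them under the referee $\{x,x'\}$. Say that $x'$ dies, and let $y$ be the outcome that $x'$ had beaten.

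For each live $z$, the set $Y_z$ omits only $z$ and the ends of the edges under which $z$ has survived a match. The only edge used that contains $y$ is $\{x',y\}$, and both its ends are dead. So $y$ belongs to $Y_z$ for every live $z$, and Builder wins. ∎

For strict weak orders, Theorem 3 thus gives an exact criterion, decidable in polynomial space, and Theorem 11 rules out every criterion that only forbids configurations on boundedly many outcomes. We have not determined whether the problem remains PSPACE-hard for this class.

## References

[1] R. J. Aumann (1959): *Acceptable points in general cooperative n-person games*. In: Contributions to the Theory of Games IV, pp. 287–324.

[2] P. Bouyer, R. Brenguier, N. Markey and M. Ummels (2015): *Pure Nash equilibria in concurrent deterministic games*. Logical Methods in Computer Science 11(2).

[3] R. Brenguier (2016): *Robust equilibria in mean-payoff games*. In: FoSSaCS 2016.

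[4] T. Brihaye, G. Geeraerts, M. Hallet and S. Le Roux (2017): *Dynamics and coalitions in sequential games*. EPTCS 256, pp. 136–150, arXiv:1709.02100. Extended version: *On the termination of dynamics in sequential games*, Information and Computation.

[5] R. W. Deming (1979): *Independence numbers of graphs: an extension of the Koenig–Egervary theorem*. Discrete Mathematics 27.

[6] G. Gottlob, G. Greco and F. Scarcello (2005): *Pure Nash equilibria: hard and easy games*. Journal of Artificial Intelligence Research 24, arXiv:1109.2152.

[7] N. S. Kukushkin (2002): *Perfect information and potential games*. Games and Economic Behavior 38.

[8] S. Le Roux (2007): *Acyclicity of preferences, Nash equilibria, and subgame perfect equilibria: a formal and constructive equivalence*. Research report LIP RR-2007-18.

[9] S. Le Roux (2015): *Infinite subgame perfect equilibrium in the Hausdorff difference hierarchy*. arXiv:1505.06320.

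[10] S. Le Roux and A. Pauly (2016): *A semi-potential for finite and infinite sequential games*. EPTCS 226, pp. 242–256, arXiv:1609.04099.

[11] S. Le Roux and A. Pauly (2014): *Equilibria in multi-player multi-outcome infinite sequential games*. arXiv:1401.3325.

[12] D. A. Martin (1975): *Borel determinacy*. Annals of Mathematics 102, pp. 363–371.

[13] L. J. Stockmeyer and A. R. Meyer (1973): *Word problems requiring exponential time*. In: STOC 1973, pp. 1–9.
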